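\documentclass[12pt,twoside]{article}
\usepackage{amsfonts,amsmath,amssymb,latexsym}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\pagestyle{myheadings}
\markboth{\hfill {\small A sharp maximum principle for SEEs} \hfill}
{\hfill {\small A sharp maximum principle for SEEs} \hfill}
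\thispagestyle{plain}

\begin{center}
{\large \textbf{A sharp maximum principle for stochastic evolution equations with once differentiable coefficients and nonconvex control sets}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We derive necessary conditions for optimality for a stochastic evolution equation with an arbitrary $C_0$-semigroup, a controlled Hilbert--Schmidt diffusion and a possibly nonconvex control set. Apart from the usual Lipschitz and growth bounds, the data need only be continuous in the control and once differentiable in the state along the optimal pair. We show that on bounded sets of control values the Hamiltonian is minimized up to a correction $K(t)\,\omega(\|\delta\sigma\|_2^2)$. Here $\delta\sigma$ is the increment of the diffusion, $K$ is a finite process and $\omega$ is a concave modulus of differentiability, which always exists. For $\alpha$-H\"older derivatives the correction has order $2\alpha$. Its order is optimal for every $\omega$. For data that are also differentiable in the control, the classical variational inequality extends to arbitrary control sets, as a Fr\'echet normal condition, if $\int_0^1\omega(s)^2s^{-1}ds<\infty$. For every other modulus this extension has a counterexample.
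\end{abstract}

{\bf MSC 2020:} 93E20, 60H15, 49K45. \\

{\bf Keywords:} Stochastic evolution equation, maximum principle, nonconvex control set, backward stochastic evolution equation, modulus of continuity, square Dini condition.

\sloppy

\section{Introduction}\label{sec1}
Let the state of a system in a separable Hilbert space $H$ obey the stochastic evolution equation (SEE)
\begin{equation}\label{see0}
\left\{\begin{array}{l}
dX(t)=\big(AX(t)+b(t,X(t),\nu(t))\big)dt+\sigma(t,X(t),\nu(t))\,dW(t),\\
X(0)=x_0 .
\end{array}\right.
\end{equation}
The operator $A$ generates a $C_0$-semigroup, $W$ is a cylindrical Wiener process, and the control $\nu(\cdot)$, with values in a set $U$, is chosen to minimize the cost (\ref{cost}) below. We ask what an optimal control must satisfy when $\sigma$ is controlled, $U$ is arbitrary, and the data have only one derivative in the state.

With one derivative, the Hamiltonian $\cH$ is known to be minimized over $U$ when $\sigma$ is free of the control; see Hu and Peng \cite{HP90}. For controlled $\sigma$, Al-Hussein \cite[Theorem~3.2]{Alh} proved that
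\begin{equation}\label{classical}
\langle\nabla_\nu\cH,\nu^*(t)-\nu\rangle\le0\qquad\text{for all }\nu\in U,
\end{equation}
provided that $U$ is convex and the data are $C^1$ in both variables. That theorem is our starting point. The closest later work is by Frankowska and Zhang \cite{FZ}, following \cite{FZZ} in finite dimensions. They prove the analogue of (\ref{classical}) on the adjacent cone of a closed set $U$, and they obtain minimization of $\cH$ when the extended velocity sets are closed and convex. Without that convexity, these results do not compare $\nu^*(t)$ with distant points of $U$.

Such a comparison is made by Peng's principle \cite{Peng}, which reads $\delta\cH+\frac12\langle P(t)\delta\sigma,\delta\sigma\rangle_2\ge0$. Here $\delta$ is the increment caused by replacing $\nu^*(t)$ with $\nu$. Versions in infinite dimensions are due to Du and Meng \cite{DM}, Fuhrman, Hu and Tessitore \cite{FHT}, L\"u and Zhang \cite{LZ}, Stannat and Wessels \cite{SW}, and Liu and Tang \cite{LT}, among others. All of these build $P$ from second derivatives in the state.

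We prove a global condition that needs neither convexity nor second derivatives. On bounded subsets of $U$ it takes the form
\begin{equation}\label{new}
\delta\cH+K(t)\,\omega\big(\|\delta\sigma\|_2^2\big)\ge0,
\end{equation}
where $K$ is a finite process and $\omega$ is a concave modulus for the first order Taylor remainders along the optimal pair. If the state derivatives are $\alpha$-H\"older, the correction is $K(t)\|\delta\sigma\|_2^{2\alpha}$. We also show that the square Dini condition $\int_0^1\omega(s)^2s^{-1}ds<\infty$ is the exact requirement on $\omega$ for (\ref{classical}) to hold on all sets $U$, with $o(|\nu-\nu^*(t)|)$ on its right side. The theorem of \cite{Alh} and, in our setting, the two conclusions of \cite{FZ} just mentioned are corollaries. For every $\omega$ the order of the correction in (\ref{new}) is attained. We do not obtain $K$ from an adjoint equation, so for twice differentiable data Peng's inequality remains the more precise one.

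The difficulty is that the length $\eps$ of a spike variation can no longer be sent to zero. A spike with $\|\delta\sigma\|_2=r$ moves the state by about $\eps+r\sqrt\eps$, and the resulting Taylor remainder may be much larger than $\eps$. We therefore tie $\eps$ to $r$, spread the spike over the random set on which the desired inequality fails, and deduce a bound for the measure of that set. Several ingredients are classical. The exact formula for the increment of the cost goes back to Rozonoer \cite{Roz}. Spikes on finely divided sets are standard in distributed control \cite{LY}. Lemma~\ref{lem:thin} is an elementary instance of the limit behaviour of oscillating stochastic integrals studied by Rootz\'en \cite{Roo}.

Section~\ref{sec2} sets up the problem. The main theorem, its consequences and its sharpness are stated in Section~\ref{sec3}, and Section~\ref{sec4} contains the proofs.

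\section{Statement of the problem}\label{sec2}
Let $H$ and $\cO$ be real separable Hilbert spaces. On a complete probability space $(\Omega,\cF,\PP)$ we are given a cylindrical Wiener process $W$ on $H$, with completed natural filtration $(\cF_t)_{0\le t\le T}$. We put $\mu=dt\otimes\PP$, and ``a.e.'' refers to $\mu$. The sample point is never displayed. For a separable Banach space $E$, the progressive $E$-valued processes that are square integrable for $\mu$ form the space $L^2_\cF(0,T;E)$. The space $L_2(H)$ of Hilbert--Schmidt operators has norm $\|\cdot\|_2$ and inner product $\langle\cdot,\cdot\rangle_2$. The operator $A$ generates a $C_0$-semigroup $S$ on $H$, and $M=\sup_{t\le T}\|S(t)\|$.

Let $U$ be \emph{any} nonempty subset of $\cO$. The set $\mathcal U_{ad}$ of admissible controls consists of the $U$-valued elements of $L^2_\cF(0,T;\cO)$. The mappings
\[
(b,\sigma,\ell):[0,T]\times\Omega\times H\times U\to H\times L_2(H)\times\R
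\]
are progressive for fixed $(x,\nu)$ and continuous in $(x,\nu)$, and $\phi:\Omega\times H\to\R$ is $\cF_T$-measurable for fixed $x$. Our standing assumption is the following.

\medskip\noindent
(i) There is a constant $L$ such that, for all values of the arguments,
\begin{gather*}
|b(t,x,\nu)-b(t,x',\nu)|+\|\sigma(t,x,\nu)-\sigma(t,x',\nu)\|_2\le L|x-x'|,\\
|\ell(t,x,\nu)-\ell(t,x',\nu)|+|\phi(x)-\phi(x')|\le L(1+|x|+|x'|)|x-x'|,\\
|b(t,0,\nu)|^2+\|\sigma(t,0,\nu)\|_2^2+|\ell(t,0,\nu)|+|\phi(0)|\le L(1+|\nu|^2).
\end{gather*}

For $x_0\in H$ and $\nu(\cdot)\in\mathcal U_{ad}$, the contraction argument of \cite[Chapter~7]{DZ} gives a unique mild solution of (\ref{see0}). This is a progressive process $X^\nu$ with $\sup_t\E|X^\nu(t)|^2<\infty$ and
\begin{align*}
X^\nu(t)=S(t)x_0&+\int_0^tS(t-s)b(s,X^\nu(s),\nu(s))\,ds\\
&+\int_0^tS(t-s)\sigma(s,X^\nu(s),\nu(s))\,dW(s).
\end{align*}
Hence the cost
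\begin{equation}\label{cost}
J(\nu(\cdot))=\E\Big[\int_0^T\ell(t,X^\nu(t),\nu(t))\,dt+\phi(X^\nu(T))\Big]
\end{equation}
is finite. If $\nu^*(\cdot)$ minimizes $J$ over $\mathcal U_{ad}$ and $X^*=X^{\nu^*}$, we call $(X^*,\nu^*(\cdot))$ an \emph{optimal pair}.

\section{Stochastic maximum principle}\label{sec3}
Fix an optimal pair. A map $f$ between Hilbert spaces is \emph{weakly Fr\'echet differentiable} at $x$ if, for some bounded linear operator $f_x$, the quotient $(f(x+h)-f(x)-f_xh)/|h|$ tends weakly to zero as $|h|\to0$. For real valued $f$ this is ordinary Fr\'echet differentiability. We need this property only along the pair.

\medskip\noindent
(ii) The maps $b(t,\cdot,\nu^*(t))$, $\sigma(t,\cdot,\nu^*(t))$ and $\ell(t,\cdot,\nu^*(t))$ are weakly Fr\'echet differentiable at $X^*(t)$ a.e., and $\phi$ is Fr\'echet differentiable at $X^*(T)$ a.s.

\medskip
Denote the first three derivatives by $b_x(t)$, $\sigma_x(t)$ and $\nabla_x\ell(t)$. As weak limits of difference quotients they are progressive when applied to a fixed vector, and $b_x(t)$, $\sigma_x(t)$ have norm at most $L$. The \emph{Hamiltonian} is
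\[
\cH(t,x,\nu,y,z)=\ell(t,x,\nu)+\langle b(t,x,\nu),y\rangle+\langle\sigma(t,x,\nu),z\rangle_2 ,
\]
and the adjoint backward equation is
\begin{equation}\label{bsee}
\left\{\begin{array}{l}
-dY(t)=\big(A^*Y(t)+\psi(t)\big)dt-Z(t)\,dW(t),\quad Y(T)=\nabla\phi(X^*(T)),\\[2pt]
\psi(t)=b_x(t)^*Y(t)+\sigma_x(t)^*Z(t)+\nabla_x\ell(t).
\end{array}\right.
\end{equation}
Its driver is uniformly Lipschitz in $(Y,Z)$ and its data are square integrable. By \cite{HP91} it therefore has a unique mild solution $(Y,Z)\in L^2_\cF(0,T;H)\times L^2_\cF(0,T;L_2(H))$.

From now on $\cH(t,x,\nu)$ stands for $\cH(t,x,\nu,Y(t),Z(t))$. By (ii), $\psi(t)$ is the Fr\'echet gradient of $\cH(t,\cdot,\nu^*(t))$ at $X^*(t)$. For $f=b,\sigma,\cH$ we write
\[
\delta f(t,\nu)=f(t,X^*(t),\nu)-f(t,X^*(t),\nu^*(t)),
\]
and we introduce the remainders
\begin{align*}
\cR(t,\nu,h)&=\cH(t,X^*(t)+h,\nu)-\cH(t,X^*(t),\nu)-\langle\psi(t),h\rangle,\\
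\cR_T(h)&=\phi(X^*(T)+h)-\phi(X^*(T))-\langle\nabla\phi(X^*(T)),h\rangle .
\end{align*}

\begin{definition}\label{def:mod}
A \emph{modulus} is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(1)=1$. It is a \emph{modulus of the pair} if there are nonnegative $\Gamma\in L^2_\cF(0,T;\R)$ and $\Gamma_T\in L^2(\Omega,\cF_T,\PP)$ such that, a.e.\ and a.s.\ respectively, for all $|h|\le1$,
\begin{equation}\label{mod}
\cR(t,\nu^*(t),h)\le\Gamma(t)\,|h|\,\omega(|h|),\qquad \cR_T(h)\le\Gamma_T\,|h|\,\omega(|h|).
\end{equation}
\end{definition}
For instance, suppose that the state derivatives of $b,\sigma,\ell,\phi$ exist everywhere and have modulus of continuity $c\,\omega$ in $x$. Then (\ref{mod}) holds with $\Gamma=c(1+|Y|+\|Z\|_2)$ and $\Gamma_T=c$.

The failure of $\nu^*(t)$ to minimize the Hamiltonian is measured, for $\beta,r>0$, by
\[
D(t;\beta,r)=\sup\big\{-\delta\cH(t,\nu):\ \nu\in U,\ |\delta b(t,\nu)|<\beta,\ \|\delta\sigma(t,\nu)\|_2<r\big\}.
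\]
By continuity, $\nu$ may be restricted here to a countable dense subset of $U$. Thus $D(\cdot\,;\beta,r)$ is a progressive process with values in $[0,\infty]$.

We can now state the maximum principle.

\begin{theorem}\label{main}
Let $(X^*,\nu^*(\cdot))$ be an optimal pair and assume (i) and (ii). Then the pair has at least one modulus, and the following statements hold for each of its moduli $\omega$.

\smallskip\noindent
(a) For every bounded set $V\subset U$ there is a progressive process $K$ with values in $[0,\infty)$ such that, a.e.,
\begin{equation}\label{mp}
\delta\cH(t,\nu)+K(t)\,\omega\big(\|\delta\sigma(t,\nu)\|_2^2\big)\ge0\qquad\text{for all }\nu\in V.
\end{equation}
(b) As $r\to0^+$, $D(\cdot\,;r,r)/r\to0$ in $\mu$-measure.

\smallskip\noindent
(c) The convergence in (b) holds a.e.\ if
\begin{equation}\label{dini}
\int_0^1\frac{\omega(s)^2}{s}\,ds<\infty .
\end{equation}
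\end{theorem}

No derivative in the control is involved so far. To recover variational inequalities, call $\bar\nu\in U$ \emph{regular}, at a given point of $[0,T]\times\Omega$, if $b,\sigma,\ell$ evaluated at $(t,X^*(t),\cdot)$ have first order Fr\'echet expansions at $\bar\nu$ along $U$. Let $\nabla_\nu\cH(t,\bar\nu)$ be the resulting gradient of $\cH(t,X^*(t),\cdot)$. The \emph{adjacent cone} of $U$ at $\bar\nu$ consists of those $h\in\cO$ for which $\mathrm{dist}(\bar\nu+sh,U)=o(s)$ as $s\to0^+$. The vector $-\nabla_\nu\cH(t,\bar\nu)$ is a \emph{Fr\'echet normal} to $U$ at $\bar\nu$ if
\begin{equation}\label{frechet}
\langle\nabla_\nu\cH(t,\bar\nu),\bar\nu-\nu\rangle\le o(|\nu-\bar\nu|)\qquad\text{as }\nu\to\bar\nu\text{ in }U.
\end{equation}

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{main}, the following are true outside a $\mu$-null set.

\smallskip\noindent
(1) $\delta\cH(t,\nu)\ge0$ for every $\nu\in U$ with $\delta\sigma(t,\nu)=0$.

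\smallskip\noindent
(2) If the set $\{(b,\sigma,\ell+c)(t,X^*(t),\nu):\nu\in U,\ c\ge0\}$ is convex, then $\delta\cH(t,\nu)\ge0$ for every $\nu\in U$.

\smallskip\noindent
(3) If $\nu^*(t)$ is regular, then $\langle\nabla_\nu\cH(t,\nu^*(t)),h\rangle\ge0$ for every $h$ in the adjacent cone of $U$ at $\nu^*(t)$.

\smallskip\noindent
(4) If $\nu^*(t)$ is regular and (\ref{dini}) holds, then (\ref{frechet}) holds at $\bar\nu=\nu^*(t)$.

\smallskip\noindent
(5) If $\omega(s)=o(\sqrt s)$ as $s\to0^+$, then (\ref{frechet}) holds at every regular $\bar\nu\in U$ with $\delta\sigma(t,\bar\nu)=0$ and $\delta\cH(t,\bar\nu)=0$.
\end{corollary}

The hypotheses of \cite[Theorem~3.2]{Alh} imply (i), (ii) and the regularity of every point. For convex $U$ the adjacent cone contains $U-\nu^*(t)$. So (3) contains that theorem, and shows that its Lipschitz condition on $\ell_x$ can be dropped. Statements (2) and (3) are the conclusions of \cite[Theorems~4.1 and~3.2]{FZ}.

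The next result shows that neither the correction in (\ref{mp}) nor condition (\ref{dini}) can be improved, whatever the modulus.

\begin{theorem}\label{sharp}
Let $\omega$ be a modulus. Consider the problems satisfying (i) in which $T=1$, $H=\R^4$, $A=0$, $U\subset\R^2$ is compact, $b,\sigma,\ell$ do not depend on $x$, the maps $b,\sigma$ are linear in $\nu$, and $\phi$ is convex with $|\nabla\phi(x)-\nabla\phi(x')|\le c\,\omega(|x-x'|)$ for some $c$.

\smallskip\noindent
(1) One of them, with $U$ convex, has an optimal pair with the following property. For each $s\in(0,1]$ there is $\nu\in U$ such that, identically,
\[
\|\delta\sigma(t,\nu)\|_2=s,\qquad\delta\cH(t,\nu)\le-\tfrac16\,\omega(s^2).
\]
If $\omega(s)=\sqrt s$, this pair violates the conclusion of Corollary~\ref{cor}\,(5).

\smallskip\noindent
(2) If (\ref{dini}) fails, then one of them, with $\ell$ a polynomial in $(t,\nu)$, has an optimal pair such that, at every point of $[0,1]\times\Omega$, $\limsup_{r\to0^+}D(t;r,r)/r>0$ and (\ref{frechet}) is false at $\bar\nu=\nu^*(t)$.
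\end{theorem}

These results are proved in Section~\ref{sec4}. We first give two illustrations.

\begin{example}\rm
Let $H=\R$, $x_0=0$, $U=\{0\}\cup[1,2]$, $c>0$, and
\[
dX=\nu\,dt+\nu(\nu-1)\,dW,\qquad J=\E\Big[c\,|X(T)|^{7/4}-\int_0^T\nu(\nu-1)\,dt\Big].
\]
For the control $\nu\equiv0$ we have $Y=Z=0$. Conditions on tangent cones say nothing, since $0$ is isolated in $U$, and $\phi$ has no second derivative at $X(T)=0$. However, $s^{3/4}$ is a modulus and $\delta\cH=-|\delta\sigma|$, so (\ref{mp}) fails as $\nu\to1^+$. Thus the zero control is not optimal, however large $c$ is.
\end{example}

\begin{example}\rm
Moduli weaker than the Lipschitz one arise in function spaces even from smooth nonlinearities. Let $H=L^2(\mathcal D)$ with $\mathcal D\subset\R^d$ open, let $(e_i)$ be an orthonormal basis, and let $S$ be any $C_0$-semigroup. Suppose that
\[
b(x,\nu)(\xi)=f_0(\xi,x(\xi),\nu),\qquad(\sigma(x,\nu)e_i)(\xi)=f_i(\xi,x(\xi),\nu),
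\]
where only finitely many $f_i$ are nonzero and each has a bounded continuous derivative $f_i'$ in its second variable. Let the assumptions of Section~\ref{sec2} hold, with $\ell$ and $\phi$ Fr\'echet differentiable in $x$. In general $b$ is not Fr\'echet differentiable. But its first order remainder, paired with $y\in H$, is at most
\[
|h|\;\Big|\,y\int_0^1\big(f_0'(\cdot,x+\theta h,\nu)-f_0'(\cdot,x,\nu)\big)d\theta\,\Big|_H=o(|h|)
\]
in absolute value, by dominated convergence. The same applies to $\sigma$, so (ii) holds.

Suppose further that the $f_i''$ are bounded, that $\nabla_x\ell$ and $\nabla\phi$ are uniformly Lipschitz in $x$, and that $Y$ and the $Ze_i$ lie in $L^2_\cF(0,T;L^q(\mathcal D))$ for some $q\in(2,\infty)$. With $\alpha=1-2/q$, the pointwise remainders are at most $C|h(\xi)|^{1+\alpha}$, and $\int|Y||h|^{1+\alpha}d\xi\le|Y|_{L^q}|h|_H^{1+\alpha}$. Hence $s^\alpha$ is a modulus of the pair.

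A quadratic correction may really be unavailable in such spaces. Take $\mathcal D=(0,1)$, $T=1$, $x_0=0$, $U=[0,1]$, $\rho(\xi)=\xi^{-2/5}$, a coordinate $W_1$ of $W$, and
\[
dX=\nu^2\rho\,dW_1,\qquad\ell=-\kappa\nu^3,\qquad\phi(x)=\int_0^1\rho\,\big(\sqrt{1+x^2}-1\big)\,d\xi .
\]
Since $\sqrt{1+z^2}-1\ge|z|/3$ for $|z|\ge1$, we have $\phi(s\rho)\ge\min(|s|^{3/2},|s|)$. Put $I=\int_0^1\nu^2dW_1$ and $Q=\int_0^1\nu^4dt\le1$. The Burkholder and Doob inequalities, followed by a splitting at $|I|=R\ge1$, give
\[
c\,\E Q^{3/4}\le\E|I|^{3/2}\le R^{1/2}\,\E\phi(X(1))+R^{-1/2}\,\E Q^{3/4}
\]
with an absolute constant $c>0$. Take $R$ large and note that $\int_0^1\nu^3dt\le Q^{3/4}$. It follows that $\nu\equiv0$ is optimal for small $\kappa>0$. There $Y=Z=0$, and $\delta\cH$ is a negative multiple of $\|\delta\sigma\|_2^{3/2}$.
\end{example}

\section{Proofs}\label{sec4}
Up to the proof of Theorem~\ref{sharp} we assume (i) and (ii), and $C$ denotes constants that depend only on $L$, $M$ and $T$. By concavity, every modulus has the following properties: $\omega(s)/s$ is nonincreasing, $\omega(s)\ge s$ on $[0,1]$, and $\omega(cs)\le\max(1,c)\,\omega(s)$ for $c\ge0$.

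The first four lemmas prepare the estimate of Theorem~\ref{thm:measure}, from which Theorem~\ref{main} will follow. We begin with an identity that takes the place of the variational equations.

\begin{lemma}\label{lem:incr}
For $\nu(\cdot)\in\mathcal U_{ad}$ and $y=X^\nu-X^*$,
\[
J(\nu(\cdot))-J(\nu^*(\cdot))=\E\int_0^T\big[\delta\cH(t,\nu(t))+\cR(t,\nu(t),y(t))\big]dt+\E\,\cR_T(y(T)).
\]
\end{lemma}
\begin{proof}
By martingale representation we can write $Y(T)=\E Y(T)+\int_0^T\varphi_0\,dW$ and $\psi(t)=\E\psi(t)+\int_0^t\varphi(t,s)\,dW(s)$. As in \cite{HP91}, the stochastic Fubini theorem shows that the mild solution of (\ref{bsee}) satisfies
\begin{align*}
Y(s)&=\E\Big[S^*(T-s)Y(T)+\int_s^TS^*(t-s)\psi(t)\,dt\ \Big|\ \cF_s\Big],\\
Z(s)&=S^*(T-s)\varphi_0(s)+\int_s^TS^*(t-s)\varphi(t,s)\,dt .
\end{align*}
Put $f=b(\cdot,X^\nu,\nu)-b(\cdot,X^*,\nu^*)$ and $g=\sigma(\cdot,X^\nu,\nu)-\sigma(\cdot,X^*,\nu^*)$, so that $y(t)=\int_0^tS(t-s)f\,ds+\int_0^tS(t-s)g\,dW$. Fubini's theorem and the It\^o isometry now give
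\[
\E\langle Y(T),y(T)\rangle+\E\int_0^T\langle\psi,y\rangle\,dt=\E\int_0^T\big(\langle Y,f\rangle+\langle Z,g\rangle_2\big)dt .
\]
We insert $\phi(X^\nu(T))-\phi(X^*(T))=\langle Y(T),y(T)\rangle+\cR_T(y(T))$ in the difference of the costs and use this relation. The difference becomes
\[
\E\int_0^T\big[\cH(t,X^\nu,\nu)-\cH(t,X^*,\nu^*)-\langle\psi,y\rangle\big]dt+\E\,\cR_T(y(T)),
\]
which is the stated expression.
\end{proof}

\begin{lemma}\label{lem:mod}
The pair has a modulus. For any modulus $\omega$ of the pair, $\Gamma$ and $\Gamma_T$ can be chosen so that, for all $m\in(0,1]$, $\nu\in U$ and $h\in H$, with $w=|h|/m$,
\begin{equation}\label{rem}
\begin{aligned}
\cR(t,\nu,h)&\le\Gamma(t)\big[m\,\omega(m)(w+w^2)+|h|\,\one_{\{\nu\ne\nu^*(t)\}}\big],\\
\cR_T(h)&\le\Gamma_T\,m\,\omega(m)(w+w^2).
\end{aligned}
\end{equation}
\end{lemma}
\begin{proof}
Let $\Lambda=2L(1+2|X^*|+|Y|+\|Z\|_2)$ and $\Lambda_T=2L(1+2|X^*(T)|)$. Both are square integrable, and (i) gives, for all $\nu$ and $h$,
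\begin{equation}\label{crude}
|\cR(t,\nu,h)|\le\Lambda(t)(|h|+|h|^2),\qquad|\cR_T(h)|\le\Lambda_T(|h|+|h|^2).
\end{equation}
For $s\in(0,1]$ put $\varrho(t,s)=\sup_{0<|h|\le s}|\cR(t,\nu^*(t),h)|/|h|$, and define $\varrho_T(s)$ from $\cR_T$ in the same way. The suprema can be taken over countable sets, so they have the required measurability. They are bounded by $2\Lambda$ and $2\Lambda_T$, and they tend to zero with $s$ by (ii). By dominated convergence there are $1=s_0>s_1>\cdots\to0$ such that $\varrho(\cdot,s_j)$ and $\varrho_T(s_j)$ have $L^2$ norms at most $4^{-j}$ for $j\ge1$. Set
\[
\Gamma=\sum_{j\ge0}2^{j+1}\varrho(\cdot,s_j),\qquad\Gamma_T=\sum_{j\ge0}2^{j+1}\varrho_T(s_j),
\]
which are square integrable, and $\omega(s)=\sum_{j\ge0}2^{-j-1}\min(1,s/s_{j+1})$, which is a modulus. If $s_{j+1}\le|h|\le s_j$, then $\omega(|h|)\ge2^{-j-1}$. This proves (\ref{mod}).

Now let $\omega$ be any modulus of the pair. We may enlarge $\Gamma$ and $\Gamma_T$ so that $\Gamma\ge2\Lambda$ and $\Gamma_T\ge2\Lambda_T$. Observe that
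\[
|h|\,\omega(|h|)\le m\,\omega(m)(w+w^2),\qquad|h|^2\le m\,\omega(m)\,w^2 .
\]
For $\nu=\nu^*(t)$, and for $\cR_T$, we obtain (\ref{rem}) from (\ref{mod}) if $|h|\le1$ and from (\ref{crude}) if $|h|>1$. For $\nu\ne\nu^*(t)$ it follows from (\ref{crude}).
\end{proof}

\begin{lemma}\label{lem:state}
Let $\nu(\cdot)\in\mathcal U_{ad}$ be such that $\delta b(s)=\delta b(s,\nu(s))$ and $\delta\sigma(s)=\delta\sigma(s,\nu(s))$ are bounded. Put $y=X^\nu-X^*$,
\[
\zeta(t)=\int_0^tS(t-s)\delta\sigma(s)\,dW(s),\quad
\Delta=\int_0^T|\delta b|\,ds+\Big(\int_0^T\|\delta\sigma\|_2^2\,ds\Big)^{1/2}.
\]
Then $y-\zeta$ has a continuous version, and
\[
\sup_{t\le T}\E|y(t)|^4+\E\sup_{t\le T}|y(t)-\zeta(t)|^4\le C\,\E\Delta^4 .
\]
If $\nu=\nu^*$ on $[0,\tau]$ for a stopping time $\tau$, then $y(t)=0$ a.s.\ on $\{t\le\tau\}$.
\end{lemma}
\begin{proof}
Let $\hat b(s,h)=b(s,X^*(s)+h,\nu(s))-b(s,X^*(s),\nu(s))$, and define $\hat\sigma$ likewise. These maps are $L$-Lipschitz in $h$ and vanish at $h=0$. We have
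\begin{equation}\label{y}
\begin{aligned}
y(t)=\zeta(t)&+\int_0^tS(t-s)\big[\delta b(s)+\hat b(s,y(s))\big]ds\\
&+\int_0^tS(t-s)\hat\sigma(s,y(s))\,dW(s),
\end{aligned}
\end{equation}
and $\E|\zeta(t)|^4\le C\E\Delta^4$ by Burkholder's inequality for fixed $t$. The contraction principle solves (\ref{y}) among processes with bounded fourth moments, and by uniqueness in mean square that solution is $y$. Therefore $\E|y(t)|^4\le C\E\Delta^4+C\int_0^t\E|y(s)|^4ds<\infty$, and Gronwall's lemma gives the first bound.

The factorization inequality \cite[Proposition~7.3]{DZ} states that, for any $C_0$-semigroup and any progressive $\Psi$ with $\E\int_0^T\|\Psi\|_2^4ds<\infty$, the process $\int_0^tS(t-s)\Psi\,dW$ has a continuous version and
\[
\E\sup_{t\le T}\Big|\int_0^tS(t-s)\Psi(s)\,dW(s)\Big|^4\le C\,\E\int_0^T\|\Psi(s)\|_2^4\,ds .
\]
We apply it to the last integral in (\ref{y}). The other integral is continuous and bounded by $M\Delta+ML\int_0^T|y|\,ds$. This gives the second bound.

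On $\{t\le\tau\}$ the integrands in (\ref{y}) and in $\zeta(t)$ may be multiplied by $\one_{\{s\le\tau\}}$. Hence $e(t)=\E[\one_{\{t\le\tau\}}|y(t)|^2]$ satisfies $e(t)\le C\int_0^te(s)\,ds$, and so vanishes.
\end{proof}

We shall have to estimate $\zeta$ on a random set of times, for which the factorization inequality is too crude. The remedy is to thin out the spike. For $p\in(0,1]$ and $k\in\mathbb N$ let $\chi_k(t)=1$ if the fractional part of $kt$ is less than $p$, and $\chi_k(t)=0$ otherwise. Then
\begin{equation}\label{weak}
\int_0^T\chi_kf\,dt\to p\int_0^Tf\,dt\qquad\text{for every }f\in L^1(0,T).
\end{equation}

\begin{lemma}\label{lem:thin}
Let $\Psi$ be a bounded progressive $L_2(H)$-valued process on $[0,t]$ and let $f$ be a bounded random variable. As $k\to\infty$,
\[
\E\Big[f\Big|\int_0^t\chi_k\Psi\,dW\Big|^2\Big]\to
\E\Big[f\Big(p^2\Big|\int_0^t\Psi\,dW\Big|^2+p(1-p)\int_0^t\|\Psi\|_2^2\,ds\Big)\Big].
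\]
\end{lemma}
\begin{proof}
Put $\eta_k(s)=\int_0^s(\chi_k-p)\Psi\,dW$. The It\^o integral is a bounded linear map and hence weakly continuous. So (\ref{weak}) shows that $\eta_k(s)\to0$ weakly in $L^2(\Omega;H)$ for each $s$. In particular, the cross term in $\E[f|p\int_0^t\Psi\,dW+\eta_k(t)|^2]$ tends to zero. By It\^o's formula,
\[
|\eta_k(t)|^2=\int_0^t(\chi_k-p)^2\|\Psi\|_2^2\,ds+2\int_0^t\langle(\chi_k-p)\Psi^*\eta_k,dW\rangle .
\]
Since $(\chi_k-p)^2=(1-2p)\chi_k+p^2$, the first term converges boundedly to $p(1-p)\int_0^t\|\Psi\|_2^2ds$. For $g\in L^2_\cF(0,t;H)$, dominated convergence gives
\[
\int_0^t(\chi_k(s)-p)\,\E\langle\eta_k(s),\Psi(s)g(s)\rangle\,ds\to0 .
\]
Thus the integrand of the second term tends weakly to zero, and the term itself tends weakly to zero in $L^2(\Omega)$.
\end{proof}

Fix a modulus $\omega$ of the pair, with $\Gamma$ and $\Gamma_T$ as in Lemma~\ref{lem:mod}. Define a continuous martingale $N$ and a finite progressive process $G$ by
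\[
N(t)=\E\Big[\Gamma_T^2+\int_0^T\Gamma^2ds\ \Big|\ \cF_t\Big],\qquad G(t)=\Gamma(t)+\sup_{s\le t}N(s)^{1/2}.
\]
The following is the quantitative form of our maximum principle.

\begin{theorem}\label{thm:measure}
There is a constant $C_*$, depending only on $L,M,T$, with the following property. Let $n\ge1$ and $0<r\le\min(1,\beta)$. Put $\eps=r^2/\beta^2$ and $m=r^2/\beta$, let $\lambda\in[\eps,1]$, and set
\[
\gamma=\beta\,\omega(m)+m+m\,\eps^{1/2}\lambda^{-3/4}.
\]
Then
\begin{equation}\label{measure}
\mu\big\{G\le n,\ D(\cdot\,;\beta,r)>C_*n\gamma\big\}\le2\lambda .
\end{equation}
\end{theorem}
\begin{proof}
Note that $m=\beta\eps=r\sqrt\eps\le1$. The constants $C$ below do not depend on $C_*>0$, which is chosen at the end.

\emph{Step 1: the variation.} Let $(v_i)$ be dense in $U$. The set in (\ref{measure}) is the union of the progressive sets
\[
B_i=\big\{G\le n,\ |\delta b(\cdot,v_i)|<\beta,\ \|\delta\sigma(\cdot,v_i)\|_2<r,\ \delta\cH(\cdot,v_i)<-C_*n\gamma\big\}.
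\]
So it suffices to prove $\mu(B)\le2\lambda$ for each finite union $B=B_1\cup\dots\cup B_I$. On $B$ let $v(t)=v_i$, where $i$ is the least index for which the point lies in $B_i$, and put $v=\nu^*$ elsewhere. For $j\ge0$ define
\[
\theta(t)=\int_0^t\one_B\,ds,\quad\tau_j=\inf\{t:\theta(t)\ge j\lambda\}\wedge T,\quad\Omega_j=\{\theta(T)\ge j\lambda\}.
\]
The $\tau_j$ are stopping times, and $\Omega_j=\{\theta(\tau_j)=j\lambda\}\in\cF_{\tau_j}$. We shall prove that
\begin{equation}\label{half}
\PP(\Omega_{j+1})\le\tfrac12\,\PP(\Omega_j).
\end{equation}
This is enough, because then $\mu(B)=\E\,\theta(T)\le\lambda\sum_{j\ge0}\PP(\Omega_j)\le2\lambda$.

Fix $j$ and let $F=\Omega_j\cap\{N(\tau_j)\le n^2\}\in\cF_{\tau_j}$. On $\Omega_{j+1}$ the set $B$ is visited at some time $t>\tau_j$, and $G(t)\le n$ at that time. Hence $\Omega_{j+1}\subset F$. The set
\[
\cE=B\cap\{\tau_j<t\le\tau_{j+1}\}\cap([0,T]\times F)
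\]
is progressive, and $a=\int_0^T\one_\cE\,dt$ satisfies $\lambda\one_{\Omega_{j+1}}\le a\le\lambda\one_F$.

Take $p=\eps/\lambda$ and $\cE_k=\cE\cap\{\chi_k=1\}$. Let $\nu_k=v$ on $\cE_k$ and $\nu_k=\nu^*$ elsewhere. This control is admissible, since $v$ takes finitely many values on $B$. Let $y_k,\zeta_k,\Delta_k$ be the corresponding objects in Lemma~\ref{lem:state}, and put $a_k=\int_0^T\one_{\cE_k}dt$. By (\ref{weak}),
\begin{equation}\label{ak}
a_k\to pa\ \text{ boundedly},\qquad\eps\one_{\Omega_{j+1}}\le pa\le\eps\one_F .
\end{equation}
Since $\Delta_k\le\beta a_k+r\sqrt{a_k}$, it follows that
\begin{equation}\label{Delta}
\limsup_k\E\Delta_k^4\le16\,m^4\,\PP(F).
\end{equation}
Moreover $y_k(t)=0$ a.s.\ outside $F$. This is the last assertion of Lemma~\ref{lem:state}, for the stopping time equal to $\tau_j$ on $F$ and to $T$ elsewhere.

Write $w_k=|y_k|/m$. On $\cE_k$ we have $\Gamma\le n$ and $\delta\cH(t,\nu_k(t))<-C_*n\gamma$. Therefore optimality, Lemma~\ref{lem:incr} and (\ref{rem}) give
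\begin{equation}\label{basic}
C_*n\gamma\,\E a_k\le m\,\omega(m)\,I_k+n\,I_k',
\end{equation}
where
\begin{align*}
I_k&=\E\int_0^T\Gamma\,(w_k+w_k^2)\,dt+\E\big[\Gamma_T\,(w_k+w_k^2)(T)\big],\\
I_k'&=\E\int_0^T\one_{\cE_k}|y_k|\,dt .
\end{align*}

\emph{Step 2: the term $I_k$.} By optional sampling,
\[
\E\Big[\one_F\Big(\Gamma_T^2+\int_0^T\Gamma^2dt\Big)\Big]=\E[\one_FN(\tau_j)]\le n^2\,\PP(F).
\]
Also $(w_k+w_k^2)^2\le\one_F(2+8w_k^4)$. The Cauchy--Schwarz inequality, Lemma~\ref{lem:state} and (\ref{Delta}) thus yield
\begin{equation}\label{I1}
\limsup_kI_k\le Cn\,\PP(F).
\end{equation}

\emph{Step 3: the term $I_k'$.} Put $e_k(t)=\E[\one_\cE(t)|\zeta_k(t)|^2]$. Writing $y_k=(y_k-\zeta_k)+\zeta_k$ and using H\"older's inequality, we get
\begin{equation}\label{split}
I_k'\le\big(\E a_k^{4/3}\big)^{3/4}\big(\E\sup_t|y_k-\zeta_k|^4\big)^{1/4}
+(\E a_k)^{1/2}\Big(\int_0^T\chi_ke_k\,dt\Big)^{1/2}.
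\end{equation}
By (\ref{ak}), (\ref{Delta}) and Lemma~\ref{lem:state}, the upper limit of the first product is at most $C\eps m\,\PP(F)$.

For the second product, fix $t$ and let
\[
\Psi_t(s)=\one_\cE(s)\,S(t-s)\,\delta\sigma(s,v(s)),\qquad\bar\zeta(t)=\int_0^t\Psi_t\,dW .
\]
Then $\zeta_k(t)=\int_0^t\chi_k\Psi_t\,dW$ and $\int_0^t\|\Psi_t\|_2^2ds\le M^2r^2\lambda\one_F$. Consequently the $e_k$ are uniformly bounded, and $\E|\bar\zeta(t)|^4\le Cr^4\lambda^2\PP(F)$. Lemma~\ref{lem:thin}, with $f=\one_\cE(t)$, shows that $e_k(t)$ converges to a limit
\[
e(t)\le p^2\,\E[\one_\cE(t)|\bar\zeta(t)|^2]+pM^2r^2\lambda\,\E\one_\cE(t).
\]
We now use dominated convergence and (\ref{weak}), followed by the Cauchy--Schwarz inequality and the bound $\mu(\cE)\le\lambda\PP(F)$:
\begin{align*}
\lim_k\int_0^T\chi_ke_k\,dt=p\int_0^Te\,dt
&\le Cr^2\big(p^3\lambda^{3/2}+p^2\lambda^2\big)\PP(F)\\
&=C\eps m^2\big(\eps\lambda^{-3/2}+1\big)\PP(F).
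\end{align*}
As $\lim_k\E a_k\le\eps\PP(F)$, we conclude from (\ref{split}) that
\begin{equation}\label{I2}
\limsup_kI_k'\le C\eps m\big(1+\eps^{1/2}\lambda^{-3/4}\big)\PP(F).
\end{equation}

\emph{Step 4: conclusion.} Let $k\to\infty$ in (\ref{basic}). By (\ref{ak}), (\ref{I1}), (\ref{I2}) and the identity $m\,\omega(m)=\eps\beta\,\omega(m)$,
\[
C_*\,n\gamma\eps\,\PP(\Omega_{j+1})\le C_1\,n\gamma\eps\,\PP(F),
\]
where $C_1>0$ depends only on $L,M,T$. Since $F\subset\Omega_j$, the choice $C_*=2C_1$ gives (\ref{half}).
\end{proof}

The three parts of the main theorem correspond to three choices of the parameters in (\ref{measure}).

\medskip
\begin{proof}[Proof of Theorem~\ref{main}]
A modulus exists by Lemma~\ref{lem:mod}. Write $r_j=2^{-j}$.

(a) Let $n$ and $\beta$ be positive integers. Apply Theorem~\ref{thm:measure} with $r=r_j$ and $\lambda=\eps^{2/3}$. Then $\gamma=\beta\omega(m)+2m\le3\beta\omega(r_j^2)$, and the numbers $\lambda\le r_j^{4/3}$ are summable in $j$. By the Borel--Cantelli lemma there is a single null set outside which the following holds: for every $\beta$ and every $n\ge G(t)$ there is $j_0$, depending on the point, such that
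\begin{equation}\label{bc}
D(t;\beta,r_j)\le3C_*n\beta\,\omega(r_j^2)\qquad\text{for all }j\ge j_0 .
\end{equation}

Fix a point outside this null set, and fix $n\ge G(t)$. By (i), $\delta b(t,\cdot)$ and $\delta\cH(t,\cdot)$ are bounded on $V$. Choose $\beta>\sup_V|\delta b(t,\cdot)|$. Let $\nu\in V$ and $s=\|\delta\sigma(t,\nu)\|_2$. If $s=0$, letting $j\to\infty$ in (\ref{bc}) gives $\delta\cH(t,\nu)\ge0$. If $r_{j+1}\le s<r_j$ for some $j\ge j_0$, then (\ref{bc}) gives $-\delta\cH(t,\nu)\le12C_*n\beta\,\omega(s^2)$. If $s\ge r_{j_0}$, then $-\delta\cH(t,\nu)\le\omega(s^2)\sup_V|\delta\cH(t,\cdot)|/\omega(r_{j_0}^2)$.

Now let $(v_i)$ be dense in $V$ and define
\[
K(t)=\sup_i\frac{\max(0,-\delta\cH(t,v_i))}{\omega(\|\delta\sigma(t,v_i)\|_2^2)},
\]
where a term with zero denominator counts as zero. This process is progressive, and we have just seen that it is finite a.e. We set it equal to zero where it is infinite. Then (\ref{mp}) holds a.e.\ for all the $v_i$, and by continuity on all of $V$.

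(b) Given $r,\eps\in(0,1]$, take $\beta=r/\sqrt\eps$ and $\lambda=\eps$. Then $\gamma/r\le\eps^{-1/2}\omega(r)+2\eps^{1/4}$ and $D(\cdot\,;r,r)\le D(\cdot\,;\beta,r)$. Hence
\begin{equation}\label{local}
\mu\Big\{G\le n,\ \frac{D(\cdot\,;r,r)}{r}>C_*n\Big(\frac{\omega(r)}{\sqrt\eps}+2\eps^{1/4}\Big)\Big\}\le2\eps .
\end{equation}
The choice $\eps=\omega(r)$ gives convergence in measure on each set $\{G\le n\}$. Since $\mu\{G>n\}\to0$, this proves (b).

(c) By monotonicity of $\omega$, condition (\ref{dini}) is equivalent to $\sum_j\omega(r_j)^2<\infty$. In that case there is a summable sequence $\eps_j\in(0,1]$ with $\omega(r_j)^2/\eps_j\to0$. By (\ref{local}) and the Borel--Cantelli lemma, $D(\cdot\,;r_j,r_j)/r_j\to0$ a.e.\ on each $\{G\le n\}$. Finally, $D(\cdot\,;r,r)/r\le2D(\cdot\,;r_j,r_j)/r_j$ for $r_{j+1}\le r\le r_j$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
By Theorem~\ref{main}\,(b) there is a sequence $s_j\to0^+$ such that $D(t;s_j,s_j)/s_j\to0$ a.e. Fix a point at which this holds, at which (\ref{mp}) holds for each of the sets $V=U\cap\{|\nu|\le R\}$, $R\in\mathbb N$, and at which the convergence in (c) holds if (\ref{dini}) is assumed.

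Statement (1) is immediate from (\ref{mp}). In (5), put $s=|\nu-\bar\nu|$. Then $\|\delta\sigma(t,\nu)\|_2=O(s)$, so (\ref{mp}) gives $-\delta\cH(t,\nu)\le o(s)$. The left side equals $\langle\nabla_\nu\cH(t,\bar\nu),\bar\nu-\nu\rangle+o(s)$, which proves (\ref{frechet}).

For (2) and (3), suppose that a family $\nu_s\in U$ and numbers $c>0$, $d\in\R$ satisfy, as $s\to0^+$,
\[
|\delta b(t,\nu_s)|+\|\delta\sigma(t,\nu_s)\|_2<cs,\qquad\delta\cH(t,\nu_s)\le sd+o(s).
\]
Then $-sd\le D(t;cs,cs)+o(s)$, and taking $s=s_j/c$ shows that $d\ge0$. In (2), convexity provides such a family with $d=\delta\cH(t,\nu)$. In (3) we take $\nu_s=\nu^*(t)+sh+o(s)$ and $d=\langle\nabla_\nu\cH(t,\nu^*(t)),h\rangle$.

In (4), put $s=|\nu-\nu^*(t)|$. By regularity, the left side of (\ref{frechet}) is at most $D(t;cs,cs)+o(s)$ for some $c$. This is $o(s)$ by (c).
\end{proof}

It remains to construct the examples. Let $\omega$ be any modulus and $\Phi(s)=\int_0^s\omega$. This function is convex, and
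\begin{equation}\label{Phi}
s\,\omega(s)\le2\Phi(s),\qquad\Phi(2s)\le4\Phi(s).
\end{equation}
Since $\Phi$ may be almost linear, Doob's inequality is not available for it. We use instead the transience of Brownian motion in $\R^3$.

\begin{lemma}\label{lem:bm}
Let $W'$ be a Brownian motion in $\R^3$. There is a constant $c_0>0$ such that, for every bounded progressive real process $q$,
\[
\E\,\Phi(\sqrt Q)\le c_0\,\E\,\Phi\Big(\Big|\int_0^1q\,dW'\Big|\Big),\qquad\text{where }Q=\int_0^1q^2dt .
\]
\end{lemma}
\begin{proof}
Let $\xi(t)=\int_0^tq\,dW'$ and $\bar\xi=\max_{t\le1}|\xi(t)|$. Fix $s>0$. On $F=\{\bar\xi\ge2s\}$ let $\tau$ be the first time at which $|\xi|=2s$. Let $\tau'$ be the first later time at which $|\xi|=s$, or $1$ if there is none. The function $1/|x|$ is harmonic away from the origin and has bounded gradient on $\{|x|\ge s\}$. So It\^o's formula on $[\tau,\tau']$ gives
\[
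\frac{\PP(F)}{2s}=\E\frac{\one_F}{|\xi(\tau')|}\ge\frac1s\,\PP\big(F\cap\{|\xi(1)|\le s\}\big).
\]
Thus $\PP(\bar\xi\ge2s)\le2\,\PP(|\xi(1)|>s)$. Integrating against $\omega(s)\,ds$ and using (\ref{Phi}), we obtain $\E\Phi(\bar\xi)\le8\,\E\Phi(|\xi(1)|)$. The Burkholder--Davis--Gundy inequality for moderate functions \cite[Chapter~IV, \S4]{RY} states that $\E\Phi(\langle\eta\rangle_1^{1/2})\le c\,\E\Phi(\max_{t\le1}|\eta(t)|)$ for real continuous martingales $\eta$ starting at zero, with $c$ independent of $\eta$. Applying it to one coordinate of $\xi$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{sharp}]
Write $x=(x^1,x^2)\in\R\times\R^3$ and $\nu=(u,q)$. Let $x_0=0$ and $\sigma=q\,\Pi$, where $\Pi$ is the projection onto $\R^3$, so that $\|\sigma\|_2^2=3q^2$. In both examples
\[
\phi(x)=\Phi(|x^1|)+c_0\,\Phi(|x^2|).
\]
This function is convex. The gradient of $\Phi(|z|)$ is $\omega(|z|)z/|z|$, and it is zero at the origin. For $|z|\ge|z'|>0$ and $d=|z-z'|$, its increment is at most
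\[
\omega(d)+\omega(|z'|)\,\Big|\frac z{|z|}-\frac{z'}{|z'|}\Big|\le\omega(d)+2\,\omega(|z'|)\min\Big(1,\frac d{|z'|}\Big)\le3\,\omega(d).
\]
So $\phi$ has the required regularity. The optimal states below are identically zero. Since $\nabla\phi(0)=0$, this gives $Y=Z=0$ and $\cH=\ell$. For a given control we put $Q=\int_0^1q^2dt$.

(1) Let $U=\{(u,q):0\le q\le u\le1\}$, $b=(u,0)$ and $\ell=-\frac12u\,\omega(q^2/u)$, with $\ell(0,0)=0$. The function $\ell$ is continuous, because $|\ell|\le u/2$. For an admissible control put $P=\int_0^1u\,dt$ and $z=\max(P,\sqrt Q)$. If $P>0$, Jensen's inequality for the measure $u\,dt/P$ and the monotonicity of $\omega(s)/s$ give
\[
\int_0^1u\,\omega(q^2/u)\,dt\le P\,\omega(Q/P)\le z\,\omega(Q/z)\le z\,\omega(z)\le2\Phi(P)+2\Phi(\sqrt Q).
\]
If $P=0$, the integral is zero. As $X^1(1)=P$, Lemma~\ref{lem:bm} shows that $J\ge0$. Hence $\nu^*\equiv(0,0)$, whose cost is zero, is optimal.

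For $\nu=(1,s/\sqrt3)$ we have $\|\delta\sigma\|_2=s$ and $\delta\cH=-\frac12\omega(s^2/3)\le-\frac16\omega(s^2)$. If $\omega(s)=\sqrt s$, then $\ell=-\frac12q\sqrt u$. The point $\bar\nu=(1,0)$ is then regular, with $\delta\sigma=0$ and $\delta\cH=0$, and (\ref{frechet}) fails along $\nu=(1,q)$.

(2) Put $m_j=2^{-j}$ and $\eps_j=\omega(m_j)^2$ for $j\ge1$. Since (\ref{dini}) fails, $\sum_j\eps_j=\infty$. Let $\mathcal J=\{j:\omega(m_j)^5\ge m_j\}$. Outside $\mathcal J$ we have $\eps_j\le m_j^{2/5}$, so the series still diverges over $\mathcal J$. For $j\in\mathcal J$ set $q_j=m_j/\omega(m_j)$. Then
\[
q_j\le m_j^{4/5}\to0,\qquad\sqrt{q_j}\le\eps_j,\qquad q_j\eps_j=m_j\,\omega(m_j).
\]
Lay closed intervals $I_j$, $j\in\mathcal J$, of lengths $\eps_j$ end to end in $[0,1]$. Whenever one of them reaches $1$, cut it there and start again from $0$. Every $t\in[0,1]$ then lies in infinitely many $I_j$. Define
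\[
U=\big([0,1]\times\{0\}\big)\cup\bigcup_{j\in\mathcal J}\big(I_j\times\{q_j\}\big),\qquad b=0,\qquad\ell=\frac{(u-t)^2-q}{14}.
\]
The set $U$ is compact. We claim that $\nu^*(t)=(t,0)$, whose cost is zero, is optimal.

Fix an admissible control and a sample point. Assign each time $t$ at which $\ell<0$ to the least $j$ with $\nu(t)\in I_j\times\{q_j\}$, and let $t_j$ be the measure of the set of times assigned to $j$. Such times lie within $\sqrt{q_j}$ of $I_j$. Therefore
\[
t_j\le3\eps_j,\qquad\sum_jq_j^2t_j\le Q,\qquad-14\int_0^1\ell\,dt\le\sum_jq_jt_j .
\]
If $Q=0$, the last sum is zero. Otherwise put $z=\sqrt Q$. For $m_j>z$ we have $q_j\ge z/\omega(z)$, and so
\[
\sum_jq_jt_j\le3\sum_{m_j\le z}m_j\,\omega(m_j)+\frac{\omega(z)}z\sum_{m_j>z}q_j^2t_j\le7z\,\omega(z)\le14\,\Phi(\sqrt Q).
\]
Lemma~\ref{lem:bm} now gives $J\ge0$, which proves the claim.

For every $t$ there are infinitely many $j$ such that $\nu_j=(t,q_j)\in U$. For these, $\|\delta\sigma(t,\nu_j)\|_2<2q_j$ and $\delta\cH(t,\nu_j)=-q_j/14$. Hence $D(t;2q_j,2q_j)/(2q_j)\ge1/28$. Moreover $\nabla_\nu\cH(t,\nu^*(t))=(0,-1/14)$, so that
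\[
\langle\nabla_\nu\cH(t,\nu^*(t)),\nu^*(t)-\nu_j\rangle=\tfrac1{14}\,|\nu_j-\nu^*(t)| .
\]
Since $\nu_j\to\nu^*(t)$, condition (\ref{frechet}) is false.
\end{proof}

\fussy

\begin{thebibliography}{99}
\bibitem{Alh} A. Al-Hussein, Necessary conditions for optimality for stochastic evolution equations, arXiv preprint, October 2012.

\bibitem{DZ} G. Da Prato and J. Zabczyk, \emph{Stochastic Equations in Infinite Dimensions}, Cambridge University Press, 1992.

\bibitem{DM} K. Du and Q. Meng, A maximum principle for optimal control of stochastic evolution equations, \emph{SIAM J. Control Optim.} 51 (2013); arXiv:1206.3649.

\bibitem{FZZ} H. Frankowska, H. Zhang and X. Zhang, First and second order necessary conditions for stochastic optimal controls, \emph{J. Differential Equations} 262 (2017); arXiv:1603.08274.

\bibitem{FZ} H. Frankowska and X. Zhang, Necessary conditions for stochastic optimal control problems in infinite dimensions, \emph{Stochastic Process. Appl.} 130 (2020); arXiv:1812.10277.

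\bibitem{FHT} M. Fuhrman, Y. Hu and G. Tessitore, Stochastic maximum principle for optimal control of SPDEs, \emph{Appl. Math. Optim.} 68 (2013); arXiv:1302.0286.

\bibitem{HP90} Y. Hu and S. Peng, Maximum principle for semilinear stochastic evolution control systems, \emph{Stochastics Stochastics Rep.} 33 (1990), 159--180.

\bibitem{HP91} Y. Hu and S. Peng, Adapted solution of a backward semilinear stochastic evolution equation, \emph{Stochastic Anal. Appl.} 9 (1991), 445--459.

\bibitem{LY} X. Li and J. Yong, \emph{Optimal Control Theory for Infinite Dimensional Systems}, Birkh\"auser, 1995.

\bibitem{LT} G. Liu and S. Tang, Maximum principle for optimal control of stochastic evolution equations with recursive utilities, arXiv:2112.03165.

\bibitem{LZ} Q. L\"u and X. Zhang, \emph{General Pontryagin-Type Stochastic Maximum Principle and Backward Stochastic Evolution Equations in Infinite Dimensions}, Springer, 2014; arXiv:1204.3275.

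\bibitem{Peng} S. Peng, A general stochastic maximum principle for optimal control problems, \emph{SIAM J. Control Optim.} 28 (1990), 966--979.

\bibitem{RY} D. Revuz and M. Yor, \emph{Continuous Martingales and Brownian Motion}, third edition, Springer, 1999.

\bibitem{Roo} H. Rootz\'en, Limit distributions for the error in approximations of stochastic integrals, \emph{Ann. Probab.} 8 (1980), 241--251.

\bibitem{Roz} L. I. Rozonoer, L. S. Pontryagin's maximum principle in the theory of optimum systems, I, \emph{Automat. Remote Control} 20 (1959).

\bibitem{SW} W. Stannat and L. Wessels, Peng's maximum principle for stochastic partial differential equations, \emph{SIAM J. Control Optim.} 59 (2021); arXiv:2105.05194.
\end{thebibliography}

\end{document}
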